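# Beyond Partial Hard Thresholding: A Sharp Oracle Threshold for Support Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen and Li [NIPS 2017] study support recovery of an $s$-sparse signal through a general proxy function. They assume restricted strong convexity, restricted smoothness, and a small gradient at the signal. We determine the sparsity level $K$ at which these assumptions must hold, for algorithms that access the proxy through gradients and restricted minimization and return at most $K$ indices. For every fixed restricted condition number $\kappa\ge3$, the threshold as $s\to\infty$ is
$$K=\frac{(\kappa+1)^2}{4\kappa}\,s .$$
A constant fraction below this level, every randomized algorithm needs $e^{\Omega(s)}$ oracle calls, even without noise. For algorithms that query only $K$-sparse points, this holds even for globally strongly convex proxies. A constant fraction above it, a variant of partial hard thresholding with a random freedom parameter captures the support with constant probability in at most $K$ iterations, under an optimal signal strength condition. As a consequence, the additive sparsity overhead stated by Shen and Li for a fixed freedom parameter is unattainable by any algorithm in this model with polynomially many calls, once $\kappa>3+2\sqrt2$.

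## 1 Introduction

Support recovery asks for the positions of the non-zeros of an $s$-sparse signal $\bar x\in\mathbb R^d$. Shen and Li [13] treat this task for an arbitrary signal. The data enter through a proxy function $F$, which need not be quadratic or even convex. The proxy must have a bounded condition number $\kappa$ along $K$-sparse directions, and $\nabla F(\bar x)$ must be small compared with the smallest non-zero of $\bar x$.

The level $K$ is the main cost of such a guarantee. It bounds the number of features that the algorithm holds, and the usual sample size bounds are proportional to it. For partial hard thresholding (PHT) [8] with freedom parameter $r$, Theorem 4 of [13] states that $K=2s+O(\kappa^2\min\{r,s\})$ suffices. For fixed $r$, the price of ill-conditioning would thus be only additive. This invites the question of how small $K$ can be if any algorithm is allowed.

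Other guarantees for general proxies are multiplicative. Hard thresholding works with $K=O(\kappa^2s)$ [9], and orthogonal matching pursuit with $K=O(s\kappa\log\kappa)$ [15, 14]. The best order is $O(\kappa s)$, due to Axiotis and Sviridenko [1, 2], who also control the objective value. In terms of $\kappa$ alone, the adaptively regularized method of [1] uses $K=(12\kappa+7)s$. For linear measurements, Cai and Zhang [4] showed that $\ell_1$ minimization succeeds when the restricted isometry constant satisfies $\delta_K<\sqrt{1-s/K}$, and that this is sharp for that decoder when $K\ge4s/3$. Their proof relies on linearity.

Less is known about lower bounds. An example of Foster, Karloff and Thaler [7], as interpreted in [1], gives a barrier linear in $\kappa$ for specific methods, PHT among them. Lin, Mirrokni and Woodruff [10] recently showed, under a randomized Small-Set Expansion Hypothesis, that no polynomial-time algorithm matches the best $s$-sparse least squares value, up to a prescribed additive error, with sparsity $O(s\kappa^{1-\gamma})$ for fixed $\gamma>0$. Their theorem covers explicitly given inputs, but it is conditional and does not locate a threshold. Our bounds are for oracle access. They are unconditional, concern support recovery itself, and identify the exact function of $\kappa$.

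**Contribution.** Put $\tau(\kappa)=(\kappa+1)^2/(4\kappa)$. For fixed $\kappa\ge3$, we show that exponentially many oracle calls are needed when $K/s$ stays a constant below $\tau(\kappa)$. We give a matching algorithm, which draws the freedom parameter at random in each iteration. For this algorithm, the $\log\kappa$ in the iteration bound of [13] and the $\sqrt\kappa$ in its signal strength condition both disappear. With $\delta=(\kappa-1)/(\kappa+1)$, the inequality $K>\tau(\kappa)s$ reads $\delta<\sqrt{1-s/K}$. So the Cai–Zhang bound, known as the limit of one decoder for linear measurements, is the limit of all efficient oracle algorithms for general proxies.

**Roadmap.** Section 2 gives the model, the algorithm and the main results. Section 3 explains the proofs and states the key lemmas, and Section 4 concludes. Complete proofs are in the appendix.

**Notation.** We write $\|\cdot\|$ for the $\ell_2$ norm, $[d]=\{1,\dots,d\}$, and $a_+=\max\{a,0\}$. The vector $x_T$ agrees with $x$ on $T$ and vanishes elsewhere, and $\mathbf 1_T$ is the indicator of $T$. The set $\mathrm{supp}(x,k)$ indexes the $k$ largest entries of $x$ in magnitude, and $\nabla_kF(x)$ keeps the $k$ largest entries of $\nabla F(x)$. The signal $\bar x$ has support $S$ with $|S|=s$, and its smallest non-zero magnitude is $\bar x_{\min}$.

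## 2 Pursuit with a Random Freedom Parameter

We use the same assumptions on the proxy as [13].

**Definition 1.** A differentiable $F$ is *$\kappa$-conditioned at level $K$* if there are constants $0<\rho^-\le\rho^+=\kappa\rho^-$ such that, whenever $\|x-x'\|_0\le K$,
$$\frac{\rho^-}{2}\|x-x'\|^2\le F(x)-F(x')-\langle\nabla F(x'),x-x'\rangle\le\frac{\rho^+}{2}\|x-x'\|^2 .$$

For $|T|\le K$, such an $F$ has a unique minimizer among vectors supported in $T$. We denote it by $x(T)$. The *$\bar x_{\min}$-condition with parameter $\lambda$* is
$$\|\nabla_KF(\bar x)\|\le\lambda\,\rho^-\bar x_{\min}.\tag{1}$$

An *algorithm with budget $K$* accesses $F$ by two kinds of calls.

- A gradient call at any $x\in\mathbb R^d$ returns $F(x)$ and $\nabla F(x)$.
- A correction call on any $T$ with $|T|\le K$ returns $x(T)$.

The algorithm may be adaptive, randomized and computationally unbounded, and it may know $s$ and $\rho^\pm$. It returns at most $K$ indices, and it *succeeds* if they include $S$. We call it *sparse* if all its gradient calls are at $K$-sparse points.

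PHT($r$) with sparsity parameter $k\le K$ is a sparse algorithm. At iteration $t$ it forms $x^{t-1}-\eta\nabla F(x^{t-1})$, and adjoins to the support $S^{t-1}$ the $r$ largest entries outside it. It keeps the $k$ largest entries of the enlarged set as $S^t$, and puts $x^t=x(S^t)$.

Our variant, *random freedom pursuit* (RFP), redraws $r$ in every iteration and never discards an index. It starts from $S^0=\emptyset$ and $x^0=0$, and iterates
$$g=\nabla F(x^{t-1}),\qquad \theta\sim\mathrm{Uniform}\big(0,\|g\|_\infty^2\big),\qquad U=\{i:g_i^2>\theta\},$$
$$S^t=S^{t-1}\cup U,\qquad x^t=x(S^t).$$
It stops and returns $S^{t-1}$ if $g=0$ or $|S^{t-1}\cup U|>K$. The freedom parameter is $r=|U|$. The set $U$ is non-empty and disjoint from $S^{t-1}$, so at most $K$ iterations are completed. RFP needs no step size and no knowledge of $s$ or $\kappa$. Its selection rule is the stagewise weak rule of Blumensath and Davies [3] with a random weakness parameter.

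### 2.1 Worst-Case Analysis

Our first result is a lower bound for all algorithms in the model.

**Theorem 2.** *Let $\kappa\ge3$ and $\xi\in(0,1)$. Let $s\ge2/\xi$ and $K$ be integers with*
$$s\le K\le(1-\xi)\,\tau(\kappa)\,s .$$
*Put $d=\lceil(\kappa+1)s/2\rceil$ and $\epsilon=\xi/(2560\kappa)$. There are proxies $P_S:\mathbb R^d\to\mathbb R$, indexed by the $s$-subsets of $[d]$, such that $P_S$ has $\bar x=\mathbf 1_S$ as a global minimizer and is $\kappa$-conditioned at level $K$, with $\rho^\pm$ independent of $S$. Every algorithm with budget $K$ that makes at most $q$ calls succeeds on some $P_S$ with probability at most*
$$q\,\kappa s\,e^{-\epsilon^2s}+(2/3)^s.\tag{2}$$

Here $\nabla P_S(\bar x)=0$, so no strengthening of the $\bar x_{\min}$-condition avoids the bound. The proxies $P_S$ are slightly non-convex along dense directions, as Definition 1 permits. The next theorem shows that convexity does not help sparse algorithms.

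**Theorem 3.** *For sparse algorithms, Theorem 2 also holds with proxies $H_S$ that are, in addition, strongly convex and smooth on all of $\mathbb R^d$, with global condition number at most $736\kappa/\xi$.*

Ordinary gradient descent on $H_S$ comes within distance $1/4$ of $\mathbf 1_S$, and hence identifies $S$, in $O((\kappa/\xi)\log s)$ steps. For fixed $\kappa$ and $\xi$, insisting on $K$-sparse queries therefore raises the cost from logarithmic to exponential in $s$.

We now apply this to PHT. With $\eta=1/(2\rho^+)$ and $r\le s$, Theorem 4 of [13] states that $k\ge s+(1+16\kappa^2)r$ gives support inclusion within $O(s\kappa\log\kappa)$ iterations, where $\kappa$ is measured at level $2k$.

**Corollary 4.** *Fix $\kappa>3+2\sqrt2$ and $r\ge1$, and let $k=s+\lceil(1+16\kappa^2)r\rceil$. There is $c_0>0$ such that the following holds for all large $s$. Start PHT($r$) from $x(S^0)$, for a prescribed set $S^0$ of size at most $k$, with $\eta=1/(2\rho^+)$. Then for some strongly convex proxy that is $\kappa$-conditioned at level $2k$ and has minimizer $\mathbf 1_S$, no support $S^t$ with $1\le t\le e^{c_0s}$ contains $S$.*

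That theorem is therefore false for fixed $r$. The gap is in the case $r<s$ of Lemma 15 of [13]. The estimate there treats $S\setminus(S^t\cup S^{t-1})$ as having at most $r$ elements, whereas it may have $s$. We do not contest the case $r\ge s$. Theorem 2 shows more: replacing PHT by another algorithm with polynomially many calls cannot restore the statement.

The next result matches the lower bound. For $\lambda\in[0,1)$, define
$$K_\lambda=\tau(\kappa)\sum_{j=1}^s\frac1{1-\lambda/\sqrt j}\ \le\ \tau(\kappa)\min\Big\{\frac{s}{1-\lambda},\ s+\frac{2\lambda\sqrt s}{1-\lambda}\Big\}.\tag{3}$$
The second bound uses $\sqrt j-\lambda\ge(1-\lambda)\sqrt j$ and $\sum_{j\le s}j^{-1/2}\le2\sqrt s$.

**Theorem 5.** *Let $\kappa\ge1$. Suppose that $F$ is $\kappa$-conditioned at level $K$, that (1) holds with $\lambda<1$, and that $K>K_\lambda$.*

1. *Within $K$ iterations, RFP returns a set containing $S$ with probability at least*
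$$\pi=\frac{K-K_\lambda}{K-s}.$$
2. *Suppose also that $K\ge2s$, $\lambda<1/\sqrt2$ and $s$ is known. For $\alpha\in(0,1)$, a total of $\lceil\pi^{-1}\log(1/\alpha)\rceil$ independent runs, with one extra correction call per run, identify $S$ exactly with probability at least $1-\alpha$.*

Noise affects only the second-order term in (3). For fixed $\lambda<1$, the level $K=\lceil2K_\lambda\rceil$ gives success probability at least $1/2$ within $O(\kappa s)$ iterations.

In the noiseless case with $K=2s$, the success probability is at least $(1-2\delta^2)/(1-\delta^2)$. RFP thus works for every $\delta_{2s}<1/\sqrt2$, and by Theorem 2 this constant is optimal in our model. For comparison, the guarantee in [1] for general proxies at this level is $\delta_{2s}<1/3$.

Neither restriction on $\lambda$ can be relaxed. That $\lambda<1$ suffices for support inclusion at some level $O(\kappa s)$ is already stated in [1].

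**Proposition 6.** *Let $\kappa\ge1$ and $d>s$, and allow the algorithm full knowledge of $F$. Under (1) with $\lambda=1$, no algorithm with budget $K$ guarantees success probability above $K/(d-s+1)$. Under (1) with $\lambda=1/\sqrt2$, none guarantees exact identification with probability above $1/2$.*

Theorems 2 and 5, together with (3), give the threshold.

**Corollary 7.** *Fix $\kappa\ge3$, $\lambda\in[0,1)$ and $c>1$. Let $K=\lceil cs\rceil$ with $s\to\infty$, and consider all instances that are $\kappa$-conditioned at level $K$ and satisfy (1).*

- *If $c>\tau(\kappa)$, then $2K+1$ calls suffice for success probability $\frac{c-\tau(\kappa)}{c-1}-o(1)$.*
- *If $c<\tau(\kappa)$, then every algorithm with budget $K$ and success probability bounded away from zero needs $e^{\Omega(s)}$ calls.*

### 2.2 Statistical Results

Consider observations $b=A\bar x+e$, where $A\in\mathbb R^{N\times d}$ is fixed with column norms at most $\sqrt N$, and $e\sim\mathcal N(0,\omega^2I)$. Suppose that $F(x)=\|b-Ax\|^2/(2N)$ is $\kappa$-conditioned at level $K=\lceil4\tau(\kappa)s\rceil$.

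Each entry of $\nabla F(\bar x)$ is a centered Gaussian with variance at most $\omega^2/N$. By a union bound, $\|\nabla_KF(\bar x)\|\le2\omega\sqrt{K\log d/N}$ with probability at least $1-2/d$. On this event, (1) holds with $\lambda=1/2$ once
$$N\ge\frac{16\,\omega^2K\log d}{(\rho^-\bar x_{\min})^2}.$$
Since $K\ge2K_{1/2}$, Theorem 5 identifies $S$ with probability at least $1-2/d-\alpha$, using $\lceil2\log(1/\alpha)\rceil$ runs of $O(\kappa s)$ iterations.

For given $\rho^-$, this requirement on $N$ is linear in $\kappa$, the order that also follows from [1]. The corresponding requirement from Theorem 4 of [13] with $r=s$ is cubic in $\kappa$.

## 3 Proof Sketch

**Lower bounds.** Adopt the parameters of Theorem 2 and put
$$p=\frac sd\le\frac12,\qquad z=p\mathbf 1_{[d]},\qquad R=\sqrt{s(1-p)},\qquad v=\frac{\mathbf 1_S-z}{R}.$$
Then $v$ is a unit vector, and $z$ does not depend on $S$. For a point $x$, write $y=x-z$ and $u=\langle v,y\rangle$.

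The quadratic $(\|y\|^2-u^2)/2$ is minimized at $\mathbf 1_S$ and has the right conditioning. It is the type of example used against $\ell_1$ minimization in [5, 4]. However, one generic gradient call reveals $v$. We therefore remove the dependence on $S$ at all points that are not already correlated with $v$:
$$P_S(x)=\frac12\|y\|^2-\frac{(u-\epsilon\|y\|)_+^2}{2(1-\epsilon)^2}.\tag{4}$$
Hiding a planted set from nearly balanced queries is an idea from oracle lower bounds for submodular maximization [6]. Here it must be done at every scale of $y$, with almost no change in curvature.

Call $x$ *uninformative* for $S$ if $u\le\epsilon\|y\|$.

**Lemma 8.** *The function $P_S$ is $\kappa$-conditioned at level $K$, with constants independent of $S$, and $\mathbf 1_S$ is a global minimizer. At uninformative points, its value and gradient equal those of $P_0(x)=\|y\|^2/2$.*

For the convex construction, we use that every $K$-sparse point is far from $z$. This leaves room to change the function near the segment from $z$ to $\mathbf 1_S$. Put
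$$\beta=\frac{\xi}{32},\qquad\gamma=\frac{\beta}{8\kappa}=10\epsilon,\qquad w=\gamma R^2,\qquad
G(a)=\begin{cases}0,&a\le w,\\ (a-w)^2/(2w),&w\le a\le2w,\\ a-3w/2,&a\ge2w,\end{cases}$$
and define
$$H_S(x)=(1-\beta)P_S(x)+\frac\gamma2\|x-\mathbf 1_S\|^2+G\big(\beta P_S(x)+\gamma Ru\big).\tag{5}$$
The second term supplies strong convexity. The third cancels the information that the second would leak.

**Lemma 9.** *The function $H_S$ is $\kappa$-conditioned at level $K$, with constants independent of $S$. It has global condition number at most $736\kappa/\xi$ and minimizer $\mathbf 1_S$. At uninformative $K$-sparse points, its value and gradient equal those of $H_0(x)=(1+\gamma)\|y\|^2/2-\gamma R^2$.*

A fixed point is uninformative for all but an exponentially small fraction of the sets $S$. An algorithm with few calls therefore sees only $P_0$ or $H_0$, and has to guess.

**Upper bound.** Put $\tau_j=\tau(\kappa)/(1-\lambda/\sqrt j)$, so that $\tau_1\ge\tau_2\ge\dots\ge1$. After a correction, the missing indices carry a definite share of the squared gradient.

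**Lemma 10.** *Let $F$ be $\kappa$-conditioned at level $K$, and let (1) hold with $\lambda<1$. Suppose that $B\cup S\subseteq T$ with $|T|\le K$, and that $M=S\setminus B$ has $j\ge1$ elements. Then $g=\nabla F(x(B))$ satisfies $g_M\ne0$ and*
$$\|g_T\|^2\le\tau_j\|g_M\|^2 .$$

This is an inequality of Kantorovich type. For noiseless least squares with $K=s+1$, it yields the known sharp condition for orthogonal matching pursuit [11].

RFP selects index $i$ with probability proportional to $g_i^2$. Within $T$, it therefore spends on average at most $\tau_j$ units of budget per true index. This suggests tracking the spare budget
$$\sigma(B)=K-|B|-\sum_{i=1}^{|S\setminus B|}\tau_i .$$
Sampling by squared magnitudes with a martingale analysis also appears in [1], where entries of the iterate are sampled one at a time.

The difficulty is that Lemma 10 does not control the total gradient mass outside $T$. The common threshold $\theta$ resolves this. If $T$ is filled with the largest gradient entries, then $U$ leaves $T$ only after taking all of them. The loss charged inside $T$ is then already the whole spare budget, and a run cannot lose more than that.

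**Lemma 11.** *Under the assumptions of Theorem 5, suppose that $S\not\subseteq B$ and $\sigma(B)>0$. Then $\nabla F(x(B))\neq0$, and the set $U$ drawn by RFP at $x(B)$ satisfies*
$$\mathbb E\big[\sigma(B\cup U)_+\big]\ge\sigma(B).$$

So $\sigma_+$ is a submartingale until $S$ is captured. It starts at $K-K_\lambda$ and never exceeds $K-s$, which gives the success probability.

## 4 Conclusion and Future Work

For general proxies with fixed $\kappa\ge3$, the oracle complexity of support recovery jumps from $O(s)$ to $e^{\Omega(s)}$ as $K/s$ drops below $(\kappa+1)^2/(4\kappa)$. Above the threshold, a random freedom parameter attains the optimal sparsity level and the optimal $\bar x_{\min}$-condition together.

Our hard proxies are not quadratic, so the lower bounds make no claim about explicitly given least squares problems. We also leave open whether a deterministic algorithm reaches the threshold with polynomially many calls, and how the exponent in (2) should depend on $\kappa$ and $\xi$.

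## A Proofs for Sections 2 and 3

### A.1 Proofs of Lemmas 8 and 9

The functions (4) and (5) are continuously differentiable and semialgebraic. Along any line they are twice differentiable except at finitely many points. Bounds on the second derivative along unit directions therefore integrate to the bounds of Definition 1. Primes on functions of $x$ denote derivatives along a unit vector $e$.

We use the quantity $\mu=(d-K)p^2/R^2$. By Lemma 12 in Appendix B, $\mu\ge(1+\xi/2)/\kappa$, and $1-\langle v,e\rangle^2\ge\mu$ whenever $e$ is $K$-sparse.

*Proof of Lemma 8.* Let $\varphi=u-\epsilon\|y\|$. Since $\varphi\le(1-\epsilon)\|y\|$, we have $P_S\ge0$. Equality holds at $y=Rv$, that is, at $x=\mathbf 1_S$. Where $\varphi\le0$, the second term of (4) and its gradient vanish. This proves the claim about uninformative points.

On an interval where $\varphi\le0$, we have $P_S''=1$. Where $\varphi>0$, put $\hat y=y/\|y\|$. Then
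$$P_S''=1-\frac{(\varphi')^2+\varphi\varphi''}{(1-\epsilon)^2},\qquad \varphi'=\langle v-\epsilon\hat y,e\rangle,\qquad \varphi''=-\epsilon\,\frac{1-\langle\hat y,e\rangle^2}{\|y\|}.$$
Hence $0\le-\varphi\varphi''\le\epsilon(1-\epsilon)$ and $|\varphi'|\le|\langle v,e\rangle|+\epsilon$. For $b\in[0,1]$,
$$\frac{(b+\epsilon)^2}{(1-\epsilon)^2}-b^2\le\frac{4\epsilon}{(1-\epsilon)^2}\le5\epsilon,$$
because the left side increases with $b$. So in both regions,
$$1-\langle v,e\rangle^2-5\epsilon\le P_S''\le1+2\epsilon.\tag{6}$$
For $K$-sparse $e$, the left side is at least
$$\mu-5\epsilon\ge\frac{1+\xi/2-\xi/512}{\kappa}\ge\frac{1+2\epsilon}{\kappa}.$$
Thus Definition 1 holds with $\rho^+=1+2\epsilon$. ∎

*Proof of Lemma 9.* Let $a=\beta P_S+\gamma Ru$. The three terms of (5) are non-negative. At $\mathbf 1_S$ we have $P_S=0$ and $a=\gamma R^2=w$, so all three vanish and $\mathbf 1_S$ is a minimizer.

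*Curvature.* Since $u$ is affine in $x$,
$$H_S''=\big(1-\beta+\beta G'(a)\big)P_S''+\gamma+G''(a)\langle\nabla a,e\rangle^2.\tag{7}$$
The coefficient of $P_S''$ lies in $[1-\beta,1]$. The last term is non-negative. It vanishes unless $w\le a\le2w$, and there $G''\le1/w$.

We claim that $a\le2w$ implies $\beta P_S\le5w$. This is immediate if $u\ge0$. If $u<0$, then $P_S=\|y\|^2/2$. Using $\gamma/\beta\le1/24$, we get
$$\gamma R\|y\|\le\frac\beta4\|y\|^2+\frac{\gamma^2R^2}{\beta}\le\frac\beta2P_S+\frac w{24}.$$
Hence $a\ge\beta P_S/2-w/24$, and the claim follows.

A gradient step with step size $1/(1+2\epsilon)$, together with $P_S\ge0$ and the upper bound in (6), shows that $\|\nabla P_S\|^2\le2(1+2\epsilon)P_S$. So when $a\le2w$,
$$\|\nabla a\|\le\beta\|\nabla P_S\|+\gamma R\le\sqrt{11\beta w}+\sqrt{\beta w/24}\le\sqrt{13\beta w}.$$
The last term of (7) is therefore at most $13\beta$. By (6) and $5\epsilon=\gamma/2$,
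$$(1-\beta)\big(1-\langle v,e\rangle^2\big)+\frac\gamma2\le H_S''\le1+2\epsilon+\gamma+13\beta\le1+14\beta .$$
The global condition number is at most $2(1+14\beta)/\gamma\le736\kappa/\xi$. Along $K$-sparse directions, the ratio of the two bounds is at most
$$\frac{1+14\beta}{(1-\beta)\mu}\le\frac{1+15\xi/31}{1+\xi/2}\,\kappa\le\kappa .$$

*Agreement with $H_0$.* Let $x$ be $K$-sparse and uninformative. At least $d-K$ entries of $y$ equal $-p$, so $\|y\|^2\ge\mu R^2\ge R^2/\kappa$. In particular $R\le\kappa\|y\|$. Since $P_S=\|y\|^2/2$ and $\beta=8\kappa\gamma$,
$$a\ge4\kappa\gamma\|y\|^2-\gamma R\|y\|\ge3\kappa\gamma\|y\|^2\ge3w .$$
Thus $G(a)=a-3w/2$ and $G'(a)=1$. Using $x-\mathbf 1_S=y-Rv$, we obtain
$$H_S(x)=\tfrac12\|y\|^2+\tfrac\gamma2\big(\|y\|^2-2Ru+R^2\big)+\gamma Ru-\tfrac32\gamma R^2=H_0(x),$$
$$\nabla H_S(x)=y+\gamma(y-Rv)+\gamma Rv=(1+\gamma)y=\nabla H_0(x).\qquad∎$$

### A.2 Proofs of Theorems 2 and 3 and Corollary 4

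*Proof of Theorems 2 and 3.* Let $(F_S,F_0)$ be $(P_S,P_0)$ for Theorem 2 and $(H_S,H_0)$ for Theorem 3. The properties of the proxies are given by Lemmas 8 and 9, so only (2) remains.

Fix the random bits of the algorithm and run it on $F_0$. To a gradient call, associate its query point. To a correction call on $T$, associate its answer, which is the $K$-sparse point $z_T$. This gives at most $q$ points and an output set $\widehat T$, none of which depends on $S$.

Suppose that all these points are uninformative for $S$. We check that each call has the same answer for $F_S$ as for $F_0$. For gradient calls, this is Lemma 8, or Lemma 9 together with the sparsity of the algorithm. For a correction call on $T$, the same lemmas give $\nabla F_S(z_T)=\nabla F_0(z_T)$, which vanishes on $T$. Since $F_S$ is strongly convex on the vectors supported in $T$, its minimizer there is $z_T$. By induction over the calls, the run on $F_S$ also returns $\widehat T$.

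Now draw $S$ uniformly. By Lemma 13, the probability that some associated point is not uninformative is at most $q\kappa s\,e^{-\epsilon^2s}$. Also,
$$\Pr(S\subseteq\widehat T)\le\Big(\frac Kd\Big)^s\le\Big(\frac{\kappa+1}{2\kappa}\Big)^s\le\Big(\frac23\Big)^s .$$
So the success probability, averaged over $S$ and the random bits, is at most (2). Some $S$ does no better than the average. ∎

*Proof of Corollary 4.* Since $\tau(\kappa)>2$, we can fix $\xi\in(0,1)$ with $(1-\xi)\tau(\kappa)>2$. For large $s$, Theorem 3 then applies with $K=2k$.

Let $n=\lfloor e^{\epsilon^2s/3}\rfloor$. Run PHT($r$) for $n$ iterations and return one of $S^1,\dots,S^n$ uniformly at random. This is a sparse algorithm with at most $2n+1$ calls. For large $s$, the bound (2) is less than $1/n$. On the instance supplied by Theorem 3, none of the $n$ supports can therefore contain $S$. Take $c_0=\epsilon^2/3$. ∎

### A.3 Proof of Theorem 5

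*Proof of Lemma 10.* Let $h=x(B)-\bar x$. It is supported in $B\cup S$, and $\|h\|\ge\sqrt j\,\bar x_{\min}$. Put $\eta=2/(\rho^++\rho^-)$ and $\delta=(\kappa-1)/(\kappa+1)$, so that $\eta\rho^-=1-\delta$. By Lemma 14 and (1),
$$\|h-\eta g_T\|\le\delta\|h\|+\eta\|\nabla_KF(\bar x)\|\le\delta_j\|h\|,\qquad\delta_j:=\delta+\frac{(1-\delta)\lambda}{\sqrt j}.$$
We have $1-\delta_j=(1-\delta)(1-\lambda/\sqrt j)$ and $1+\delta_j\ge1+\delta$. As $1-\delta^2=1/\tau(\kappa)$, it follows that $1-\delta_j^2\ge1/\tau_j$.

Since $g_B=0$, we have $\langle h,g_T\rangle=\langle h,g_M\rangle$. Squaring the displayed inequality gives
$$\frac{\|h\|^2}{\tau_j}+\eta^2\|g_T\|^2\le2\eta\|h\|\,\|g_M\|\le\frac{\|h\|^2}{\tau_j}+\eta^2\tau_j\|g_M\|^2 .$$
The first inequality shows that $g_M\ne0$. Comparing the two ends proves the bound. ∎

*Proof of Lemma 11.* Let $g=\nabla F(x(B))$, $M=S\setminus B$ and $j=|M|$. As the $\tau_i$ are non-increasing and at least one,
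$$0<\sigma(B)\le K-|B|-j\tau_j,\tag{8}$$
and so $|B\cup S|<K$. Form $T$ by adding to $B\cup S$ the $K-|B\cup S|$ other indices with the largest $|g_i|$, or all other indices if there are fewer. Lemma 10 applies to $T$. In particular, $g\ne0$.

Fix $\theta$ and let $n=|U\cap M|$. Recall that $U\cap B=\emptyset$. We claim that
$$\sigma(B\cup U)_+-\sigma(B)\ge\tau_jn-|U\cap T|.\tag{9}$$

**Case 1: $U\subseteq T$.** Then
$$\sigma(B\cup U)-\sigma(B)=\sum_{i=j-n+1}^j\tau_i-|U|\ge\tau_jn-|U\cap T|.$$

**Case 2: $U\not\subseteq T$.** Some index outside $T$ has $g_i^2>\theta$. By the choice of $T$, we then have $|T|=K$ and $T\setminus(B\cup S)\subseteq U$. Hence $|U\cap T|=n+K-|B|-j$. By $n\le j$ and (8),
$$\tau_jn-|U\cap T|=(\tau_j-1)n+j-(K-|B|)\le j\tau_j-(K-|B|)\le-\sigma(B).$$
This gives (9), because $\sigma(B\cup U)_+\ge0$.

Finally, $\Pr(i\in U)=g_i^2/\|g\|_\infty^2$. The right side of (9) therefore has expectation
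$$\frac{\tau_j\|g_M\|^2-\|g_T\|^2}{\|g\|_\infty^2},$$
which is non-negative by Lemma 10. ∎

*Proof of Theorem 5.* Note that $K>K_\lambda\ge s$. For $|B|\le K$, let $\Pi(B)$ be the probability that RFP, continued from support $B$, returns a superset of $S$. We show by downward induction on $|B|$ that
$$\Pi(B)\ge\frac{\sigma(B)_+}{K-s}.$$
If $\sigma(B)\le0$, there is nothing to prove, and this covers $|B|=K$. If $S\subseteq B$, then $\Pi(B)=1$ and $\sigma(B)=K-|B|\le K-s$.

Otherwise Lemma 11 applies, and RFP draws a non-empty $U$ disjoint from $B$. When $|B\cup U|>K$, we have $\sigma(B\cup U)_+=0$. When $|B\cup U|\le K$, the induction hypothesis applies to $B\cup U$. Therefore
$$\Pi(B)\ge\frac{\mathbb E[\sigma(B\cup U)_+]}{K-s}\ge\frac{\sigma(B)}{K-s}.$$
Taking $B=\emptyset$ proves part 1.

For part 2, suppose that $S\subseteq B$ and $|B|\le K$, and let $h=x(B)-\bar x$. The vector $h$ is supported in $B$, where $\nabla F(x(B))$ vanishes. So
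$$\rho^-\|h\|^2\le\langle\nabla F(x(B))-\nabla F(\bar x),h\rangle\le\|\nabla_KF(\bar x)\|\,\|h\|,$$
and $\|h\|\le\lambda\bar x_{\min}$. For $i\in S$ and $l\notin S$,
$$|x(B)_i|-|x(B)_l|\ge\bar x_{\min}-|h_i|-|h_l|\ge(1-\sqrt2\lambda)\bar x_{\min}>0 .$$
Thus $\mathrm{supp}(x(B),s)=S$ for every such $B$.

Start with $\widehat S=\emptyset$. After a run that returns $B$, put $C=\mathrm{supp}(x(B),s)$ and replace $\widehat S$ by $\mathrm{supp}(x(\widehat S\cup C),s)$. This correction call is allowed because $|\widehat S\cup C|\le2s\le K$. By the previous paragraph, $\widehat S$ equals $S$ after the first successful run and never changes afterwards. The probability that all runs fail is at most $(1-\pi)^{\pi^{-1}\log(1/\alpha)}\le\alpha$. ∎

### A.4 Proof of Proposition 6

The proxy $F(x)=\|x-b\|^2/2$ satisfies Definition 1 with $\rho^-=1$ and any $\kappa\ge1$.

First take $b=\mathbf 1_{[s-1]}$. Each of the $d-s+1$ signals $\mathbf 1_{[s-1]\cup\{i\}}$ with $i\ge s$ satisfies (1) with $\lambda=1$ for this same proxy. The output has at most $K$ elements, so some such $i$ lies in it with probability at most $K/(d-s+1)$.

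Next take $b=\mathbf 1_{[s-1]}+\frac12\mathbf 1_{\{s,s+1\}}$. The signals with $i=s$ and $i=s+1$ both satisfy (1) with $\lambda=1/\sqrt2$, and their supports differ. One of the two supports is returned with probability at most $1/2$. ∎

## B Technical Lemmas

Lemmas 12 and 13 use the parameters of Theorem 2 and the notation of Section 3.

**Lemma 12.** *The quantity $\mu=(d-K)p^2/R^2$ is at least $(1+\xi/2)/\kappa$. Every $K$-sparse unit vector $e$ satisfies $1-\langle v,e\rangle^2\ge\mu$.*

*Proof.* Since $p\le1/2$, every entry of $v$ has magnitude at least $p/R$. At least $d-K$ entries lie outside the support of $e$, so the second claim follows from Cauchy–Schwarz.

For the first claim, write $\mu=\frac sd\cdot\frac{d-K}{d-s}$ and let $d_0=(\kappa+1)s/2$. The bound on $K$ gives
$$\frac{s}{d_0}\cdot\frac{d_0-K}{d_0-s}\ge\frac{\kappa-1+\xi(\kappa+1)}{\kappa(\kappa-1)}\ge\frac{1+\xi}{\kappa}.$$
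As $K\ge s$, the second factor on the left does not decrease when $d_0$ is replaced by $d$. Also $d\le d_0+1\le(1+\xi/4)d_0$, because $d_0\ge2s\ge4/\xi$. Hence $\kappa\mu\ge(1+\xi)/(1+\xi/4)\ge1+\xi/2$. ∎

**Lemma 13.** *For fixed $y\in\mathbb R^d$ and a uniformly random $s$-subset $S$ of $[d]$,*
$$\Pr\big(\langle v,y\rangle>\epsilon\|y\|\big)\le\kappa s\,e^{-\epsilon^2s}.$$

*Proof.* The event is empty if $y=0$. Otherwise, let $X_1,\dots,X_d$ be independent Bernoulli variables with mean $p$. By Hoeffding's inequality and $R^2\ge s/2$,
$$\Pr\Big(\sum_iy_i(X_i-p)>\epsilon R\|y\|\Big)\le e^{-2\epsilon^2R^2}\le e^{-\epsilon^2s}.$$
Conditioned on $\sum_iX_i=s$, the vector $X$ is distributed as $\mathbf 1_S$, and the sum above is $R\langle v,y\rangle$. The value $s=dp$ is the mode of the binomial distribution, so this conditioning event has probability at least $1/(d+1)$. Finally, $d+1\le\kappa s$, since $\kappa\ge3$ and $s\ge2$. ∎

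**Lemma 14.** *Let $F$ be $\kappa$-conditioned at level $K$, and let $x,x'$ be supported in a set $T$ with $|T|\le K$. Put $h=x-x'$, $\Delta=(\nabla F(x)-\nabla F(x'))_T$ and $\eta=2/(\rho^++\rho^-)$. Then*
$$\|h-\eta\Delta\|\le\frac{\kappa-1}{\kappa+1}\|h\|.$$

*Proof.* The restriction of $F$ to vectors supported in $T$ is $\rho^-$-strongly convex and $\rho^+$-smooth. For such functions, Theorem 2.1.12 of [12] states that
$$(\rho^++\rho^-)\langle\Delta,h\rangle\ge\rho^+\rho^-\|h\|^2+\|\Delta\|^2 .$$
Substituting this into the expansion of $\|h-\eta\Delta\|^2$ gives
$$\|h-\eta\Delta\|^2\le(1-\eta^2\rho^+\rho^-)\|h\|^2=\Big(\frac{\kappa-1}{\kappa+1}\Big)^2\|h\|^2.\qquad∎$$
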